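\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\ts}{\rightsquigarrow}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
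\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}

\begin{document}

\begin{center}
{\bfseries\Large Stochastic partial differential equations as limits of}\\[2mm]
{\bfseries\Large nearly unstable stochastic delay differential equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a sequence of scalar stochastic delay differential equations whose linear parts are arbitrary and may change with the observation horizon, and whose nonlinear feedback is on the scale at which it can just be detected. For zero initial segments and asymptotically additive noise we prove that, along a subsequence, the solutions and the likelihood ratio processes converge to those of a stochastic convolution equation driven by space-time white noise, provided that this equation does not explode. Its space variable lives on a compact connected abelian group, dual to the group generated by the critical frequencies. The other frequencies survive as a Gaussian smoothing of the feedback. When they carry no energy, the solutions also converge for Lipschitz coefficients with state-dependent noise. For a single delay $r\to\infty$ the group is a circle and the time scale is $r^3$. With suitably small noise, a Mackey--Glass type equation with nonpositive Schwarzian derivative converges at the onset of oscillations to the stochastic Allen--Cahn equation, together with its maximum likelihood estimator, and the logarithm of a delayed geometric Brownian motion converges to the solution of the KPZ equation, both in finite dimensional distributions.
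\end{abstract}

\section{Introduction}

Inference on the boundary of stability has been studied for several decades, first for time series and later for stochastic delay differential equations (SDDEs). For an AR(1) process with coefficient $1+\alpha/n$, Chan and Wei \cite{CW} and Phillips \cite{Phi} showed that the least squares estimator of $\alpha$ converges to the maximum likelihood estimator (MLE) of $\alpha$ in the Ornstein--Uhlenbeck model
\begin{equation}\label{OU}
 \dd\cY(t)=\alpha\cY(t)\,\dd t+\dd W(t),\qquad \cY(0)=0,\qquad t\in[0,1].
\end{equation}
The local asymptotics of linear SDDEs were described by Gushchin and K\"uchler \cite{GK} for one point delay, and by Benke and Pap \cite{BP17} for a one-parameter model with a general delay measure. In \cite{BP21} Benke and Pap found that nearly unstable SDDEs behave like nearly unstable autoregressions: the MLE converges to the MLE in a finite dimensional linear equation from which the delay has disappeared.

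We ask what replaces this result when the delay is not negligible compared with the horizon $T$ and the feedback is nonlinear. To see that something new must happen, let us look at
\begin{equation}\label{ex}
 \dd X(t)=\bigl(-X(t)+\vartheta X(t-r)\bigr)\dd t+\dd W(t).
\end{equation}
At $\vartheta=1$ only one characteristic root lies on the imaginary axis. For large $r$, however, there are roots
\[
 \lambda_j=\frac{2\pi\ii j}{r+1}-\frac{2\pi^2j^2+o(1)}{r^3},\qquad j\in\ZZ .
\]
If $T$ is of order $r^3$, then all of them are critical. Their real parts are the eigenvalues of a heat equation, and their imaginary parts form a group, so that any nonlinearity couples them resonantly.

Physicists have long regarded a long delay as a hidden space variable; see Arecchi et al.\ \cite{AGLM}, Giacomelli and Politi \cite{GP} and the survey \cite{YG}. For deterministic scalar equations, an amplitude equation was justified by Yanchuk, L\"ucken, Wolfrum and Mielke \cite{YLWM}. Paz\'o and L\'opez \cite{PL} gave numerical evidence that Lyapunov vectors of delay systems obey Kardar--Parisi--Zhang (KPZ) scaling, and linear delay equations with multiplicative noise serve as a model for such vectors \cite{JDK}. The stochastic limit theorems known to us keep the delay fixed and have finite dimensional limits \cite{BP21,LN}, or concern convolution kernels that converge without oscillating and have scalar limits \cite{JR,ACLP}. We know of no earlier derivation of a stochastic partial differential equation (SPDE) from a scalar SDDE.

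In the present paper we show that the delay turns into space in complete generality as regards the linear part. Every normalised sequence of linear SDDEs has a subsequence with a \emph{profile} $(G,K,v)$, consisting of a compact connected abelian group, a kernel on $[0,1]\times G$ and a residual variance. Every such triple occurs (Lemma \ref{profile}). Our main result, Theorem \ref{main}, identifies the limit of the solutions and of the statistical experiments as a nonlinear equation on $G$ driven by space-time white noise. It assumes asymptotically additive noise, feedback on the contiguous scale, convergent initial data and a limit that does not explode. Theorem \ref{mult} allows state-dependent noise if the coefficients are Lipschitz and there is no residual part. For positive feedback with uniformly integrable delays that are short compared with $T$, the limit has no memory and is the heat equation of a L\'evy process on $G$ (Proposition \ref{levy}). The limit found in \cite{BP21} corresponds to a linear feedback and a kernel with finitely many Fourier modes.

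In Section \ref{long} we derive the stochastic Allen--Cahn equation and the KPZ equation from equations with one long delay and small noise. In Section \ref{MLE} we treat the MLE. For \eqref{ex} it has an Ornstein--Uhlenbeck limit if $1\ll r\ll T^{1/3}$, a heat equation limit if $r\asymp T^{1/3}$, and a normal limit if $T^{1/3}\ll r\ll T$. Convergence of solutions always refers to time averages or finite dimensional distributions; we do not prove uniform convergence of paths.

Several tools are borrowed. The extraction of frequencies is a profile decomposition in the style of G\'erard \cite{Ger}, the mode of convergence is strong two-scale convergence \cite{All}, and the passage from the linear to the perturbed model uses Le Cam's third lemma, as in \cite{BP21}. SPDEs on abelian groups are studied in \cite{KK}, and stochastic amplitude equations for systems that are spatial from the start in \cite{BHP}. Gaussian smoothing of a nonlinearity is familiar from weak universality \cite{HQ}. The delayed geometric Brownian motion can be read as the polymer of \cite{OY} wound around a cylinder, and our scaling of it is the intermediate disorder scaling of \cite{AKQ}.

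\section{Preliminaries}

Throughout, $\|\cdot\|$ is the $L^2$ norm in all variables, including the probability variable, and limits are taken as $n\to\infty$. Fix $p\in\NN$. For each $n$, let $T_n,r_n>0$, let $a_n$ be a finite signed measure and $b_n$ a finite $\RR^p$-valued measure on $[-r_n,0]$, and let $f_n,g_n:\RR^p\to\RR$. On $[0,T_n]$ consider
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t)=\int X(t+s)\,a_n(\dd s)\,\dd t+T_n^{-1/2}f_n(Y(t))\,\dd t+g_n(Y(t))\,\dd W(t),\\[1mm]
  Y(t)=\int X(t+s)\,b_n(\dd s),
 \end{cases}
\end{equation}
with a deterministic continuous initial segment and a standard Wiener process $W$. Let $R_n$ be the fundamental solution of the linear deterministic equation, so $R_n(0)=1$ and $R_n=0$ on $(-\infty,0)$. Put
\[
 k_n(t):=T_n^{1/2}\int R_n(T_nt+s)\,b_n(\dd s),\qquad U_n(t):=Y(T_nt),\qquad W_n(t):=T_n^{-1/2}W(T_nt).
\]
By variation of constants (see, e.g., \cite{RRG}) and the stochastic Fubini theorem,
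\begin{equation}\label{Volt}
 U_n(t)=m_n(t)+\int_0^tk_n(t-s)\bigl[f_n(U_n(s))\,\dd s+g_n(U_n(s))\,\dd W_n(s)\bigr],\qquad t\in[0,1],
\end{equation}
where $m_n$ is the value of $U_n$ for $f_n=g_n=0$. Our standing assumption is
\begin{equation}\tag{A}
 \sup_n\int_0^1|k_n(t)|^2\,\dd t<\infty .
\end{equation}
This integral is the total variance of $Y(T_n)$ when $f_n=0$ and $g_n=1$. Thus (A) only normalises $b_n$ and does not restrict $a_n$. (For explosive equations $k_n$ concentrates at $t=1$, and the limits below are degenerate.)

Let $G$ be a compact connected metrisable abelian group, possibly trivial, with Haar probability measure $\dd x$. Its dual $\Gamma$ is countable and torsion free, and we write $e_\gamma$, $\gamma\in\Gamma$, for the characters. Put $D:=[0,1]\times G$. A \emph{winding} is a sequence of continuous homomorphisms $w_n:\RR\to G$ such that
\[
 e_\gamma(w_n(t))=\ee^{\ii\omega_n(\gamma)t}\qquad\text{with $|\omega_n(\gamma)|\to\infty$ for each $\gamma\ne0$.}
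\]
For a function $\Phi$ on $D$ put $\Phi^{[n]}(t):=\Phi(t,w_n(t))$. Then
\begin{equation}\label{equi}
 \int_0^1\Phi^{[n]}(t)\,\dd t\to\int_D\Phi,\qquad \Phi\in L^1([0,1];C(G)).
\end{equation}
Indeed, for $\Phi=\varphi(t)e_\gamma(x)$ this is the Riemann--Lebesgue lemma, and such functions are total.

A \emph{test field} is an element of $L^2(\Omega\times[0,1];C(G))$, possibly vector-valued. For $H_n\in L^2(\Omega\times[0,1])$ and $H\in L^2(\Omega\times D)$ we write $H_n\ts H$ if for each $\vare>0$ there is a test field $\Phi$ with
\[
 \|H-\Phi\|<\vare,\qquad \limsup_n\|H_n-\Phi^{[n]}\|<\vare .
\]
By \eqref{equi}, $\|\Phi^{[n]}\|\to\|\Phi\|$ for every test field. Hence the relation $\ts$ is linear and is stable under $L^2$ approximation that is uniform in large $n$. It implies $\|H_n-\Phi^{[n]}\|\to\|H-\Phi\|$ for all test fields, and $\int_0^1H_n\to\int_DH$ in $L^2(\Omega)$. It also implies
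\begin{equation}\label{Lip}
 \Psi(t,w_n(t),H_n(t))\ts\Psi(t,x,H(t,x))
\end{equation}
if $\Psi(t,x,y)$ is measurable in $t$, continuous in $x$, uniformly Lipschitz in $y$ and bounded at $y=0$, because $\Psi$ maps test fields to test fields.

For a function $\rho$ on $[0,1]$ let $\widehat\rho(\omega):=\int_0^1\rho(t)\ee^{-\ii\omega t}\,\dd t$.

\begin{Def}
Let $K\in L^2(D;\RR^p)$, and let $v$ be a nondecreasing function from $[0,1]$ to the positive semidefinite $p\times p$ matrices. The sequence $(k_n)$ has \emph{profile} $(G,K,v)$ along the winding $(w_n)$ if $k_n=\kappa_n+\rho_n$ with deterministic $\kappa_n,\rho_n$ such that
\[
 \kappa_n\ts K,\qquad \sup_{\omega\in\RR}|\widehat\rho_n(\omega)|\to0,\qquad \int_0^t\rho_n\rho_n^\top\,\dd s\to v(t)\quad\text{for a.e.\ $t$.}
\]
The profile is \emph{pure} if $k_n\ts K$.
\end{Def}

Approximating a function $\varphi\in L^2[0,1]$ by trigonometric polynomials, we see that
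\begin{equation}\label{orth}
 \sup_{\omega\in\RR}\Bigl|\int_0^1\rho_n(t)\varphi(t)\ee^{-\ii\omega t}\,\dd t\Bigr|\to0 .
\end{equation}
So the Fourier coefficient $K_\gamma(t):=\int_GK(t,x)e_{-\gamma}(x)\,\dd x$ is the weak limit of $k_n(t)\ee^{-\ii\omega_n(\gamma)t}$.

\begin{Lem}\label{profile}
Under {\rm(A)}, a subsequence of $(k_n)$ has a profile. Conversely, every triple $(G,K,v)$ is the profile of some sequence of equations \eqref{SDDE}.
\end{Lem}

\noindent\textbf{Proof.}
We say that two real sequences \emph{separate} if their distance tends to infinity. We choose sequences $(\omega_n^1),(\omega_n^2),\dots$ along nested subsequences. When $j\geq0$ of them have been chosen, let $\eta_j$ be the supremum of $\lim|\widehat k_n(\omega_n)|$ over all further subsequences and all $(\omega_n)$ that separate from the chosen ones and for which the limit exists. Choose $(\omega_n^{j+1})$ and a subsequence attaining at least $\eta_j/2$. The functions $\ee^{\ii\omega_n^jt}$ are asymptotically orthonormal, so Bessel's inequality gives $\sum_j\eta_j^2<\infty$. Along a diagonal subsequence, and along all its subsequences, we therefore have $\widehat k_n(\omega_n)\to0$ whenever $(\omega_n)$ separates from every $(\omega_n^j)$.

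After a further extraction, each element of the $\QQ$-linear span $V$ of these sequences either converges or tends to infinity in modulus. Write $V=V_0\oplus V_1$, where $V_0$ consists of the convergent elements. Let $\Gamma\subset V_1$ be the group generated by the projections of the $(\omega_n^j)$, and let $\omega_n(\gamma)$ be the $n$-th term of $\gamma$. As $\Gamma$ is countable and torsion free, its dual $G$ is compact, metrisable and connected. The characters $w_n(t):\gamma\mapsto\ee^{\ii\omega_n(\gamma)t}$ form a winding.

Extract again so that $k_n(t)\ee^{-\ii\omega_n(\gamma)t}$ has a weak limit $K_\gamma$ for each $\gamma$. For a finite sum $\Phi=\sum\varphi_\gamma(t)e_\gamma(x)$ with smooth coefficients, $\langle k_n,\Phi^{[n]}\rangle\to\sum\langle K_\gamma,\varphi_\gamma\rangle$, and this is $O(\|\Phi\|)$ by \eqref{equi}. Hence $K:=\sum K_\gamma e_\gamma$ belongs to $L^2(D;\RR^p)$. We claim that
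\begin{equation}\label{claim}
 \limsup_n\sup_\omega\bigl|(k_n-\Phi^{[n]})^{\wedge}(\omega)\bigr|\leq\|K-\Phi\| .
\end{equation}
Take any sequence $(\omega_n)$ along any subsequence. Along a further subsequence one of two cases occurs. Either $\omega_n-\omega_n(\gamma)\to\theta\in\RR$ for some $\gamma$, and the transform at $\omega_n$ tends to $(K_\gamma-\varphi_\gamma)^\wedge(\theta)$. Or $(\omega_n)$ separates from all elements of $\Gamma$, hence from all $(\omega_n^j)$, and the transform tends to $0$. This proves \eqref{claim}.

Now take real finite sums $\Phi_j\to K$ and put $\kappa_n:=\Phi_{j(n)}^{[n]}$. If $j(n)\to\infty$ slowly enough, then $\kappa_n\ts K$ by \eqref{equi}, and $\sup|\widehat\rho_n|\to0$ by \eqref{claim}. Helly's theorem provides $v$.

For the converse, take an injective homomorphism $\omega:\Gamma\to\RR$, put $\omega_n:=n\omega$, and define $\kappa_n$ as above. Choose smooth $\phi_n^1,\dots,\phi_n^p:[0,1]\to\RR^p$, bounded in $L^2$, with $\int_0^t\sum_j\phi_n^j(\phi_n^j)^\top\to v(t)$ a.e. By van der Corput's lemma, $\rho_n(t):=\sqrt2\sum_j\phi_n^j(t)\cos(jM_nt^2)$ has the required properties if $M_n$ is large enough. Finally, take $T_n=r_n=1$, $a_n=0$ and $b_n([-t,0])=\kappa_n(t)+\rho_n(t)$.
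\proofend

Fix a winding. Let $\xi$ be a white noise on $D$, and put
\[
 \xi_n^\gamma(t):=\int_0^te_\gamma(w_n(s))\,\dd W_n(s),\qquad \xi^\gamma(t):=\int_0^t\!\int_Ge_\gamma\,\dd\xi .
\]
The Gaussian processes $\xi_n^\gamma$ are tight, and their covariances converge by \eqref{equi}. So $(\xi_n^\gamma)_\gamma\distr(\xi^\gamma)_\gamma$ in $C[0,1]^\Gamma$. Since $\xi_n^0=W_n$, Skorokhod's theorem lets us realise all the $W_n$ and $\xi$ on one probability space so that this convergence holds almost surely. We use this coupling from now on. Predictability refers to the filtration of $W_n$ for the $n$-th process, and to that of $\xi$ for fields on $D$. We write
\[
 (K*H\xi)(t,x):=\int_0^t\!\int_GK(t-s,x-x')H(s,x')\,\xi(\dd s,\dd x'),
\]
and define $K*H$, $\kappa_n*H_n$ and $\kappa_n*H_n\dd W_n$ in the same way.

\begin{Lem}\label{int}
Let $H_n\ts H$ with $H_n$ and $H$ predictable, and let $\kappa_n\ts K$ be deterministic.
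\begin{itemize}
\item[\rm(a)] We have $\int_0^1H_n\,\dd W_n\to\int_DH\,\dd\xi$ in $L^2(\Omega)$.
\item[\rm(b)] We have $\kappa_n*H_n\dd W_n\ts K*H\xi$ and $\kappa_n*H_n\ts K*H$.
\item[\rm(c)] If the second moments of $H_n(s)$ and $H(s,x')$ are uniformly bounded and $(t_n,w_n(t_n))\to(t,x)$, then the convolutions in {\rm(b)}, evaluated at $t_n$, converge in $L^2(\Omega)$ to their limits evaluated at $(t,x)$.
\end{itemize}
\end{Lem}

\noindent\textbf{Proof.}
(a) The field $H$ is an $L^2$ limit of finite sums of fields $\Psi=\varphi(\xi)1_{(s,s']}(t)e_\gamma(x)$, where $\varphi$ is a bounded continuous function of finitely many values of the $\xi^{\gamma'}$ at times up to $s$. Replacing $\xi$ by $\xi_n$ gives a field $\Psi_n$ such that $\Psi_n^{[n]}$ is predictable and $\Psi_n^{[n]}\ts\Psi$. Moreover,
\[
 \int_0^1\Psi_n^{[n]}\,\dd W_n=\varphi(\xi_n)\bigl(\xi_n^\gamma(s')-\xi_n^\gamma(s)\bigr)\to\int_D\Psi\,\dd\xi
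\]
almost surely and with bounded fourth moments. The It\^o isometry now gives (a).

(b) The convolutions have norms at most $\|\kappa_n\|\|H_n\|$ and $\|K\|\|H\|$, respectively. So we may assume that $K=\varphi(t)e_\gamma(x)$ with $\varphi$ continuous, and that $\kappa_n=K^{[n]}$. Since $w_n$ is a homomorphism,
\[
 (\kappa_n*H_n\dd W_n)(t)=e_\gamma(w_n(t))\int_0^t\varphi(t-s)e_{-\gamma}(w_n(s))H_n(s)\,\dd W_n(s).
\]
By \eqref{Lip} and (a), the last integral converges in $L^2(\Omega)$ for each $t$, and boundedly in $t$, to $\int_0^t\int_G\varphi(t-s)e_{-\gamma}H\,\dd\xi$. The ordinary convolution is treated likewise.

(c) The value of either convolution at a single time has norm at most $\|\kappa_n\|\sup_s\|H_n(s)\|$, and similarly in the limit. So the same reduction and the same formula apply.
\proofend

\section{Nearly unstable models}

Let $(k_n)$ have profile $(G,K,v)$. On the initial segments we assume that
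\begin{equation}\tag{B}
 m_n-m^{[n]}\to0\quad\text{uniformly on $[0,1]$, for some continuous $m:D\to\RR^p$.}
\end{equation}
For zero initial segments this holds with $m=0$. For continuous functions on $\RR^p$, the notation $h_n\to h$ will mean locally uniform convergence with a common polynomial bound.

We first construct the limit model. Let $\nu$ be the standard normal law on $\RR^p$, and put
\[
 \bar h(t,y):=\int h\bigl(y+v(t)^{1/2}z\bigr)\,\nu(\dd z).
\]
Consider the equation
\begin{equation}\label{SPDE}
 u(t,x)=m(t,x)+\int_0^t\!\int_GK(t-s,x-x')\bigl[\bar f(s,u(s,x'))\,\dd x'\dd s+\xi(\dd s,\dd x')\bigr].
\end{equation}
A continuous function $f$ of polynomial growth is called \emph{admissible} if \eqref{SPDE} has a weak solution with $\int_D\bar f(t,u)^2<\infty$ almost surely. Let $u^\circ:=m+K*\xi$. Girsanov's theorem, localised at the times when $\int\bar f^2$ reaches a given level (cf.\ \cite[Chapter 7]{LS}), shows that $f$ is admissible if and only if
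\begin{equation}\label{adm}
 \EE\exp\Bigl\{\int_D\bar f(t,u^\circ)\,\dd\xi-\frac12\int_D\bar f(t,u^\circ)^2\Bigr\}=1 .
\end{equation}
In that case the law of such a solution is unique, and it is obtained from that of $u^\circ$ by means of this density. Every $f$ of linear growth is admissible: the Gaussian field $u^\circ$ has bounded mean and variance, so Novikov's condition holds on short time intervals.

Given the solution $(u,\xi)$, extend $\xi$ by independent randomness to a white noise $\cW$ on $D\times\RR^p$ with intensity $\dd t\,\dd x\,\nu(\dd z)$. Put
\[
 \cU(t,x,z):=u(t,x)+v(t)^{1/2}z,\qquad \Delta(h):=\int h(\cU)\,\dd\cW,\qquad J(h,h'):=\int h(\cU)h'(\cU)\,\dd t\,\dd x\,\dd\nu .
\]
Thus $\Delta(h)$ is the sum of $\int_D\bar h(t,u)\,\dd\xi$ and a variable which, given $(u,\xi)$, is centred normal with variance
\[
 Q(h):=\int_D\bigl(\overline{h^2}-\bar h^2\bigr)(t,u).
\]
The \emph{limit experiment} consists in observing $\dd\cX=f(\cU)\,\dd t\,\dd x\,\dd\nu+\dd\cW$, which determines $u$ by \eqref{SPDE}. Under $f$, the log-likelihood ratio of $f+h$ is $\Delta(h)-\frac12J(h,h)$. If $v=0$, then the variable $z$ plays no role, and one observes the input $f(u)+\xi$ of \eqref{SPDE}.

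The corresponding quantities for \eqref{SDDE} are
\[
 \Delta_n(h):=\int_0^1h(U_n)\,\dd W_n,\qquad J_n(h,h'):=\int_0^1h(U_n)h'(U_n)\,\dd t .
\]

\begin{Thm}\label{main}
Let $(k_n)$ have profile $(G,K,v)$ and assume {\rm(B)}. Let the $g_n$ be Lipschitz, with $C^{-1}\leq g_n\leq C$ for some constant $C$, and $g_n\to1$. Let the $f_n$ be locally Lipschitz and such that \eqref{SDDE} does not explode, and let $f_n\to f$ with $f$ admissible. Then any finite number of the following convergences hold jointly in distribution:
\begin{itemize}
\item[\rm(i)] $\Delta_n(h_n)\to\Delta(h)$ and $J_n(h_n,h_n')\to J(h,h')$, whenever $h_n\to h$ and $h_n'\to h'$;
\item[\rm(ii)] $\int_0^1\Phi(t,w_n(t),U_n(t))\,\dd t\to\int\Phi(t,x,\cU)\,\dd t\,\dd x\,\dd\nu$, for bounded continuous $\Phi$;
\item[\rm(iii)] $U_n^i(t_n)\to u^i(t,x)$, whenever $(t_n,w_n(t_n))\to(t,x)$ and the $i$-th coordinate of the kernel satisfies $k_n^i\ts K^i$.
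\end{itemize}
Consequently, for any family of sequences $(f_n)$ of this kind, the experiments generated by $(X(t))_{t\leq T_n}$ converge to the limit experiment. That is, under every base parameter, the finite dimensional distributions of the likelihood ratio processes converge.
\end{Thm}

Note that, for zero initial segments, Lemma \ref{profile} makes the hypothesis on $(k_n)$ automatic along a subsequence. Note also how the model of \cite{BP21} fits in. In the notation of that paper, take $a_n=\vartheta a$ with $v_\vartheta^*=0$, and $b_n=T_n^{-m_\vartheta^*-1/2}a$. The residue expansion of the fundamental solution gives a pure profile with
\[
 K(t,x)=\frac{t^{m_\vartheta^*}}{m_\vartheta^*!}\sum_\lambda c_{\vartheta,\lambda,m_\vartheta^*}\,e_\lambda(x).
\]
The sum runs over the dominant critical roots, and $G$ is the torus dual to the group they generate. For $f(y)=\alpha y$, the Fourier modes of \eqref{SPDE} form the delay-free system of \cite{BP21}. For nonlinear $f$, the group records all resonances between the roots.

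\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
In Steps 1 and 2 we take $f_n=0$ and $g_n=1$. Then $u=u^\circ$ and $U_n=V_n+Z_n$, where
\[
 V_n:=m_n+\kappa_n*\dd W_n,\qquad Z_n:=\rho_n*\dd W_n .
\]
By Lemma \ref{int}, $V_n\ts u$, and (iii) holds in $L^2(\Omega)$.

\emph{Step 1. A law of large numbers.} Let $\Phi(t,x,y,z)$ be bounded, measurable in $t$, continuous in $x$ and uniformly Lipschitz in $(y,z)$. Put $\widetilde\Phi(t,x,y):=\int\Phi(t,x,y,v(t)^{1/2}z)\,\nu(\dd z)$. We show that
\begin{equation}\label{LLN}
 \int_0^1\Phi(t,w_n(t),V_n(t),Z_n(t))\,\dd t\to\int_D\widetilde\Phi(t,x,u)\qquad\text{in $L^2(\Omega)$.}
\end{equation}
By \eqref{Lip} it suffices to prove that $\int_0^1\Theta_n\to0$ in $L^2(\Omega)$, where
\[
 \Theta_n(t):=\Phi(t,w_n(t),V_n(t),Z_n(t))-\widetilde\Phi(t,w_n(t),V_n(t)).
\]
Let $A_n$ and $B_n$ be the operators of convolution with $\rho_n$ and $\kappa_n$ on $L^2[0,1]$. Their Hilbert--Schmidt norms are bounded. By Plancherel's theorem, the operator norm of $A_n$ is at most $\sup|\widehat\rho_n|\to0$. Hence $A_nA_n^*$ and $A_nB_n^*$ tend to zero in Hilbert--Schmidt norm. Their kernels are the covariances of $Z_n(t)$ with $Z_n(s)$ and with $V_n(s)$, so these covariances tend to zero in $L^2([0,1]^2)$.

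At equal times, the covariance of $Z_n(t)$ with $V_n(t)$ is $\int_0^t\rho_n\kappa_n^\top$. It tends to zero by \eqref{orth}, since $\kappa_n$ is approximated by finite sums of functions $\varphi(s)\ee^{\ii\omega_n(\gamma)s}$. Finally, the covariance matrix of $Z_n(t)$ tends to $v(t)$ for a.e.\ $t$.

Thus every subsequence has a further subsequence along which the following holds for a.e.\ $(s,t)$. The vectors $Z_n(s)$, $Z_n(t)$ and $(V_n(s),V_n(t))$, which are jointly Gaussian with bounded means and covariances, are asymptotically independent, and the first two have limiting covariances $v(s)$ and $v(t)$. At any limit point of their joint law and of $(w_n(s),w_n(t))$, the two factors of $\Theta_n(s)\Theta_n(t)$ are independent and centred given the third vector. So $\EE\Theta_n(s)\Theta_n(t)\to0$, and dominated convergence proves \eqref{LLN}.

\emph{Step 2. The stochastic integrals.} Let $h$ be bounded and Lipschitz. By Lemma \ref{int},
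\[
 \int_0^1\bar h(t,V_n)\,\dd W_n\to\int_D\bar h(t,u)\,\dd\xi\qquad\text{in $L^2(\Omega)$.}
\]
It remains to study $N_n:=\int_0^1H_n\,\dd W_n$, where $H_n:=h(U_n)-\bar h(t,V_n)$. Let $\psi$ be a deterministic continuous real function on $D$. The process $\psi^{[n]}+H_n$ is bounded and predictable, so
\[
 \EE\exp\Bigl\{\ii\int_0^1(\psi^{[n]}+H_n)\,\dd W_n+\frac12\int_0^1(\psi^{[n]}+H_n)^2\,\dd t\Bigr\}=1 .
\]
By \eqref{LLN}, the last integral converges to $\|\psi\|^2+Q(h)$. Hence every limit point $(\xi,N)$ of the tight sequence $(\xi,N_n)$ satisfies
\[
 \EE\Bigl[\ee^{\ii\int\psi\,\dd\xi}\bigl(\ee^{\ii N+Q(h)/2}-1\bigr)\Bigr]=0 .
\]
The variables $\ee^{\ii\int\psi\,\dd\xi}$ are total in $L^2(\sigma(\xi))$. Therefore $\EE(\ee^{\ii N}\mid\xi)=\ee^{-Q(h)/2}$. Since $N_n$ is linear in $h$, this identifies the joint limit of $\xi$ and finitely many $\Delta_n(h)$. All other quantities converge in probability to functions of $\xi$. So (i)--(iii) hold jointly for fixed test functions that are bounded and Lipschitz.

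\emph{Step 3. General $g_n$ and general test functions.} Keep $f_n=0$, and write $U_n^\circ$ for the Gaussian process of Steps 1 and 2. As $g_n\leq C$, the Burkholder--Davis--Gundy inequality bounds all moments of $U_n(t)$ and $U_n^\circ(t)$ uniformly in $n$ and $t$. Hence $\sup_t\EE|g_n(U_n(t))-1|^2\to0$, and \eqref{Volt} gives $\sup_t\EE|U_n(t)-U_n^\circ(t)|^2\to0$.

If $h_n\to h$ and $\vare>0$, the moment bounds allow us to choose a bounded Lipschitz $\widetilde h$ with
\[
 \limsup_n\|h_n(U_n)-\widetilde h(U_n^\circ)\|<\vare,\qquad \|h(\cU)-\widetilde h(\cU)\|<\vare .
\]
The functions $\Phi$ in (ii) are approximated in the same way. The It\^o isometry and the Cauchy--Schwarz inequality now give (i)--(iii) for $f_n=0$.

\emph{Step 4. Change of measure.} Put $\ell_n:=f_n/g_n$, so that $\ell_n\to f$. In the model of Step 3 define
\[
 L_n:=\exp\bigl\{\Delta_n(\ell_n)-\tfrac12J_n(\ell_n,\ell_n)\bigr\},\qquad L:=\exp\bigl\{\Delta(f)-\tfrac12J(f,f)\bigr\}.
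\]
Since \eqref{SDDE} does not explode, $\EE L_n=1$. Under $L_n\cdot\PP$ the process $X$ solves \eqref{SDDE} with drift $f_n$, the rescaled driving process being $W_n-\int_0^\cdot\ell_n(U_n)\,\dd t$. By Step 3, $L_n\distr L$ jointly with all the quantities in (i)--(iii).

The conditional expectation of $L$ given $\xi$ is the exponential in \eqref{adm}, so $\EE L=1$. Nonnegative variables that converge in law together with their means are uniformly integrable. Hence the joint laws under $L_n\cdot\PP$ converge to the joint law under $L\cdot\PP$.

Under $L\cdot\PP$, the noise $\dd\cW-f(\cU)\,\dd t\,\dd x\,\dd\nu$ is white, and $u$ solves \eqref{SPDE} driven by its marginal on $D$. The stochastic integrals with respect to the new driving noises are $\Delta_n(h_n)-J_n(h_n,\ell_n)$ and $\Delta(h)-J(h,f)$. This proves (i)--(iii).

Finally, under $f_n$, the log-likelihood ratio of another drift $f_n'$ equals $\Delta_n(h_n)-\frac12J_n(h_n,h_n)$ with $h_n:=(f_n'-f_n)/g_n\to f'-f$. So (i) gives the last assertion.
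\proofend

For pure profiles the noise may depend on the state also in the limit.

\begin{Thm}\label{mult}
Assume $k_n\ts K$ and {\rm(B)}. Let $f_n$ and $g_n$ have a common Lipschitz constant and converge pointwise to $f$ and $g$. Then
\begin{equation}\label{SPDE2}
 u=m+K*f(u)+K*g(u)\xi
\end{equation}
has a unique predictable solution with bounded second moments. In the coupling of Section 2 we have $U_n\ts u$, and $U_n(t_n)\to u(t,x)$ in $L^2(\Omega)$ whenever $(t_n,w_n(t_n))\to(t,x)$.
\end{Thm}

\noindent\textbf{Proof.}
For large $n$, the kernels $k_n$ are close in $L^2$ to uniformly bounded functions. So the functions $|k_n|^2$ are uniformly integrable, and
\[
 \vare(c):=\sup_n\int_0^1\ee^{-ct}|k_n(t)|^2\,\dd t+\int_D\ee^{-ct}|K|^2\to0\qquad\text{as $c\to\infty$.}
\]
Let $M$ be the Lipschitz constant. The Picard maps of \eqref{Volt} and \eqref{SPDE2} multiply the squared distance $\sup\ee^{-ct}\EE|H-H'|^2$ by at most $4M^2\vare(c)$. For large $c$ they are contractions. This gives existence and uniqueness, and shows that the iterates $U_n^{(j)}$ and $u^{(j)}$, started at $m_n$ and $m$, converge uniformly in $n$, with uniformly bounded second moments.

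If $H_n\ts H$, then $f_n(H_n)\ts f(H)$. Indeed, $f_n(\Phi)\to f(\Phi)$ in $L^2(\Omega\times[0,1];C(G))$ for each test field, and $M$ does not depend on $n$. The same holds for $g_n$. By Lemma \ref{int}(b) and induction, $U_n^{(j)}\ts u^{(j)}$ for every $j$, and hence $U_n\ts u$. Lemma \ref{int}(c), applied to \eqref{Volt}, gives the pointwise convergence.
\proofend

By Lemma \ref{profile}, the limit equation can have any memory kernel. For positive feedback, however, the memory disappears under a mild condition.

\begin{Pro}\label{levy}
Let $a_n=-\delta_0+\mu_n$, where $\mu_n$ is a probability measure on $[-r_n,0]$. Let $S_n$ be the sum of a standard exponential variable and an independent variable whose negative has law $\mu_n$. Take $b_n=(\EE S_n)T_n^{-1/2}\delta_0$. Assume {\rm(A)}, that $N_n:=T_n/\EE S_n\to\infty$, and that the variables $S_n/\EE S_n$ are uniformly integrable. Then a subsequence has a profile in which $K(t,\cdot)$ is the transition density of a L\'evy process on $G$.
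\end{Pro}

In this case \eqref{SPDE} with $m=0$ is the mild form of $\partial_tu=\mathcal Lu+\bar f(t,u)+\xi$, where $\mathcal L$ is a L\'evy generator on $G$.

\medskip
\noindent\textbf{Proof.}
Take a profile from Lemma \ref{profile}, and put
\[
 \chi_{n,\gamma}:=\ee^{-\ii\omega_n(\gamma)S_n/T_n},\qquad \psi_n(\gamma):=N_n(1-\EE\chi_{n,\gamma}).
\]
We may assume that each $\psi_n(\gamma)$ either converges to some $\psi(\gamma)$ or tends to infinity in modulus. The set $\Gamma_0$ on which it converges is a subgroup, because it is symmetric and
\[
 |\psi_n(\gamma)+\psi_n(\gamma')-\psi_n(\gamma+\gamma')|=N_n\bigl|\EE(1-\chi_{n,\gamma})(1-\chi_{n,\gamma'})\bigr|\leq2\sqrt{\Re\psi_n(\gamma)\Re\psi_n(\gamma')}.
\]
The Laplace transform of $R_n$ is $(1+\lambda)^{-1}(1-\EE\ee^{-\lambda S_n})^{-1}$. So, for $\zeta>0$,
\[
 \int_0^\infty\ee^{-\zeta t-\ii\omega_n(\gamma)t}k_n(t)\,\dd t
 =\frac{\bigl(1+(\zeta+\ii\omega_n(\gamma))/T_n\bigr)^{-1}}{\psi_n(\gamma)+N_n\EE\bigl[\chi_{n,\gamma}(1-\ee^{-\zeta S_n/T_n})\bigr]} .
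\]
The second term of the denominator has modulus at most $\zeta$. Hence the ratio tends to $0$ for $\gamma\notin\Gamma_0$.

For $\gamma\in\Gamma_0$ we have $\chi_{n,\gamma}\to1$ in probability. Because of the exponential summand of $S_n$, this forces $\omega_n(\gamma)/T_n\to0$. By uniform integrability, the ratio tends to $1/(\psi(\gamma)+\zeta)$.

Since $k_n\geq0$, the case $\gamma=0$ dominates all the others, and convergence of the transforms implies vague convergence. Thus $K_\gamma(t)=\ee^{-t\psi(\gamma)}$ on $\Gamma_0$, and $K_\gamma=0$ elsewhere. We may therefore replace $G$ by the dual of $\Gamma_0$. The functions $\ee^{-t\psi_n}$ are Fourier transforms of compound Poisson laws, so $\ee^{-t\psi}$ is the Fourier transform of a continuous convolution semigroup of probability measures.
\proofend

\section{Models with a long delay}\label{long}

In this section $a_n=-\delta_0+\varsigma\delta_{-r}$ with $\varsigma=\pm1$. We drop the index from $r=r_n$, $T=T_n$ and $R=R_n$, and assume that
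\begin{equation}\label{reg}
 r\to\infty,\qquad r/T\to0,\qquad T/r^3\to\tau\in[0,\infty].
\end{equation}
We take $G=\RR/2\ZZ$ and $w_n(t)=Tt/(r+1)$. For $\varsigma=1$ all limits are $1$-periodic, and we may use $G=\RR/\ZZ$ instead.

\begin{Lem}\label{kernel}
{\rm(a)} Let $b_n=rT^{-1/2}\delta_0$. If $0<\tau<\infty$, then
\[
 k_n\ts K(t,x):=\sum_{j\in\ZZ:\,(-1)^j=\varsigma}\ee^{-\pi^2j^2\tau t/2}\,\ee^{\ii\pi jx}.
\]
If $\tau=\infty$ and $\varsigma=1$, then $k_n\ts1$. For $\varsigma=1$, both statements also hold with $\delta_{-r}$ in place of $\delta_0$.

{\rm(b)} If $\tau=0$, $\varsigma=1$ and $b_n=(r/T)^{1/4}\delta_{-r}$, then $(k_n)$ has the profile $K=0$, $v(t)=\sqrt{t/\pi}$.

{\rm(c)} If $0<\tau<\infty$, $\varsigma=-1$ and $b_n=\delta_0+\delta_{-r}$, then $(k_n)$ has the profile $K=0$, $v=1$.
\end{Lem}

\noindent\textbf{Proof.}
The Laplace transform of $R$ is $1/P(\lambda)$, where $P(\lambda):=1+\lambda-\varsigma\ee^{-\lambda r}$. For $\lambda=\zeta/T+\ii\pi j/(r+1)$ we have
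\[
 P(\lambda)=1+\lambda-\varsigma(-1)^j\ee^{\lambda}\ee^{-\zeta(r+1)/T}.
\]
If $(-1)^j\neq\varsigma$, this tends to $2$. Otherwise Taylor expansion gives
\begin{equation}\label{root}
 \frac TrP(\lambda)\to\zeta+\frac{\pi^2j^2\tau}2,
\end{equation}
locally uniformly in complex $\zeta$, where $0\cdot\infty:=0$.

Next we compute the energy. For $\zeta>0$, the function $\widetilde R(s):=\ee^{-\zeta s/T}R(s)$ is the fundamental solution of $\dot x(s)=Ax(s)+Bx(s-r)$, with $A=-1-\zeta/T$ and $B=\varsigma\ee^{-\zeta r/T}$. Put $\Sigma(s):=\int\widetilde R(t)\widetilde R(t+s)\,\dd t$ and $l:=\sqrt{A^2-B^2}\sim\sqrt{2\zeta r/T}$. On $(0,r)$ we have $\Sigma'(s)=A\Sigma(s)+B\Sigma(r-s)$, hence $\Sigma''=l^2\Sigma$, and $\Sigma'(0+)=-\frac12$. This yields the formulas of K\"uchler and Mensch \cite{KM},
\begin{equation}\label{KM}
 A\Sigma(0)+B\Sigma(r)=-\frac12,\qquad \Sigma(0)=\frac{B\sinh(lr)-l}{2l\,(A+B\cosh(lr))}.
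\end{equation}

(a) The Laplace transform of $k_n(t)\ee^{-\ii\omega_n(j)t}$ at $\zeta$ is $r/(TP(\lambda))$. By \eqref{root} it converges to that of $K_j$. If $0<\tau<\infty$, then $lr\to\theta:=\sqrt{2\zeta/\tau}$, and
\[
 \int_0^\infty\ee^{-2\zeta t}k_n^2\,\dd t=\frac{r^2}T\Sigma(0)\to\frac{\sinh\theta}{2\tau\theta(\cosh\theta-\varsigma)}
 =\sum_{(-1)^j=\varsigma}\frac1{2\zeta+\pi^2j^2\tau}=\int_0^\infty\!\!\int_G\ee^{-2\zeta t}K^2 .
\]
If $\tau=\infty$ and $\varsigma=1$, then $lr\to0$ and $\Sigma(0)\sim1/(l^2r)$, so the limit is $1/(2\zeta)$, as it should be for $K=1$.

Expanding the square, we obtain $\|k_n-\Phi^{[n]}\|\to\|K-\Phi\|$ in the norms with weight $\ee^{-2t}$ on $(0,\infty)$, for every finite linear combination $\Phi$ of functions $\ee^{-\zeta t}\ee^{\ii\pi jx}$ with $\zeta>0$. These combinations are dense, so $k_n\ts K$. Replacing $\delta_0$ by $\delta_{-r}$ multiplies the transform by $\ee^{-\lambda r}$ and the energy by $\ee^{-2\zeta r/T}$. The first factor is bounded and tends to $1$ for even $j$, and the second tends to $1$.

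(b) Now $lr\to\infty$ and $\Sigma(0)\sim1/(2l)$. Hence $\int_0^\infty\ee^{-2\zeta t}k_n^2\,\dd t\to1/(2\sqrt{2\zeta})$, and the continuity theorem for Laplace transforms gives $\int_0^tk_n^2\to\sqrt{t/\pi}$. Moreover $k_n\geq0$, and \eqref{root} with $j=0$ gives $\int_0^1k_n=O((T/r^3)^{1/4})\to0$. So we may take $\rho_n=k_n$.

(c) By \eqref{KM} and (a),
\[
 \int_0^\infty\ee^{-2\zeta t}k_n^2\,\dd t=(1+B^2)\Sigma(0)-2B\Sigma(r)=1+(1+B^2+2A)\Sigma(0)=1+O(r^{-2})O(r).
\]
So $k_n^2\,\dd t$ converges to the unit mass at $0$. By the Cauchy--Schwarz inequality $\int_0^1|k_n|\to0$, and again we may take $\rho_n=k_n$.
\proofend

The kernel in (a) is the heat kernel on $[0,1]$ with periodic ($\varsigma=1$) or antiperiodic ($\varsigma=-1$) boundary conditions. Restricted to antiperiodic integrands, the white noise on $\RR/2\ZZ$ is a standard white noise on the unit interval. In the rest of this section $T=r^3$; other multiples of $r^3$ only change constants.

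We first consider negative feedback of Mackey--Glass type at the onset of oscillations:
\begin{equation}\label{MG}
 \dd X(t)=\bigl(-X(t)+(1+\alpha r^{-2})F(X(t-r))\bigr)\dd t+r^{-3/2}\,\dd W(t),\qquad X=0\text{ on }[-r,0].
\end{equation}
Here $F$ is Lipschitz and $F(y)=-y+qy^2+cy^3+O(y^4)$ as $y\to0$. No symmetry is assumed. The number $\beta:=c+q^2$ is $-\frac16$ times the Schwarzian derivative of $F$ at $0$.

\begin{Thm}\label{AC}
Assume $\beta\geq0$, and let $u$ solve the stochastic Allen--Cahn equation
\begin{equation}\label{ACeq}
 \partial_tu=\tfrac12\partial_x^2u+\alpha u-\beta u^3+\xi,\qquad u(t,x+1)=-u(t,x),\qquad u(0,\cdot)=0,
\end{equation}
where $\xi$ is a space-time white noise on $[0,1]^2$. If $s_n\in[0,r^3]$, $s_n/r^3\to t$ and $s_n/(r+1)\to x$ modulo $2$, then $rX(s_n)\distr u(t,x)$, jointly for any finite number of such sequences. Moreover, the experiments generated by \eqref{MG} on $[0,r^3]$, with parameter $\alpha\in\RR$, converge to the experiment generated by \eqref{ACeq} on $[0,1]$.
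\end{Thm}

\noindent\textbf{Proof.}
The quadratic term of $F$ is larger than the contiguous scale, so we first remove it by a change of variable. Let $\chi$ be a smooth diffeomorphism of $\RR$ with $\chi(y)=y-\frac q2y^2$ near $0$ and with $\chi''$ of compact support. Put $X^*:=r^{3/2}\chi(X)$ and $X_r(t):=X(t-r)$. By It\^o's formula,
\[
 \dd X^*=(-X^*-X^*_r)\,\dd t+r^{-3/2}\Bigl[r^3E(X,X_r)+\alpha r\chi'(X)F(X_r)+\tfrac12\chi''(X)\Bigr]\dd t+\chi'(X)\,\dd W,
\]
where
\[
 E(y,y'):=\chi(y)+\chi(y')+\chi'(y)\bigl(F(y')-y\bigr).
\]
Up to terms of order four, $E(y,y')=\frac q2(y+y')^2+cy'^3-q^2yy'^2$. In the variables $\eta=\chi(y)$ and $\eta'=\chi(y')$ this becomes
\[
 E=\tfrac q2(\eta+\eta')^2+E_3(\eta,\eta')+O\bigl((|\eta|+|\eta'|)^4\bigr),
\]
where $E_3$ is a cubic form with $E_3(\eta,-\eta)=-\beta\eta^3$. The error bound is global, since $E$ has linear growth.

Thus $X^*$ solves \eqref{SDDE} with $\varsigma=-1$, $p=2$ and $Y=(r^{-1/2}X^*,\,X^*+X_r^*)$. In terms of $Y$ we have $\eta=Y^1/r$ and $\eta+\eta'=Y^2/r^{3/2}$. Consequently
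\[
 g_n\to1,\qquad f_n\to f(y):=\alpha y_1-\beta y_1^3+\tfrac q2(y_2^2-1).
\]
Each $f_n$ is locally Lipschitz and of linear growth, and the $g_n$ are Lipschitz and bounded away from $0$ and $\infty$.

By Lemma \ref{kernel}(a) and (c), the profile has kernel $(K,0)$ and $v=\operatorname{diag}(0,1)$, and the first coordinate is pure. So $u^2=0$ and $\bar f(t,u)=\alpha u^1-\beta(u^1)^3$. Hence \eqref{SPDE} for $u^1$ is the mild form of \eqref{ACeq}.

The function $f$ is admissible. Indeed, $u^\circ=K*\xi$ has a continuous version, and the difference $d=u^1-u^\circ$ solves $\partial_td=\frac12\partial_x^2d+\alpha(d+u^\circ)-\beta(d+u^\circ)^3$ on $\RR/2\ZZ$. As $\beta\geq0$, the maximum principle bounds $d$ on $[0,1]$, so the local solution is global.

Theorem \ref{main}(iii) now gives $r\chi(X(s_n))\distr u(t,x)$, and hence $rX(s_n)\distr u(t,x)$. Changing $\alpha$ to $\alpha'$ changes $f$ by $(\alpha'-\alpha)y_1$. So the limiting log-likelihood ratio is $(\alpha'-\alpha)\int u\,\dd\xi-\frac12(\alpha'-\alpha)^2\int u^2$, which is that of \eqref{ACeq}.
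\proofend

Next we consider positive feedback with state-dependent noise:
\begin{equation}\label{GBM}
 \dd X(t)=\bigl(-X(t)+X(t-r)+r^{-2}f(X(t))\bigr)\dd t+r^{-1/2}g(X(t))\,\dd W(t),
\end{equation}
with $X(s)=\phi(s/r)$ for $s\in[-r,0]$.

\begin{Thm}\label{KPZ}
Let $f$ and $g$ be Lipschitz, and let $\phi$ be continuous and $1$-periodic. Let $u$ be the It\^o solution of
\[
 \partial_tu=\tfrac12\partial_x^2u+f(u)+g(u)\xi,\qquad u(0,\cdot)=\phi,
\]
on the circle $\RR/\ZZ$. If $s_n\in[0,r^3]$, $s_n/r^3\to t$ and $s_n/(r+1)\to x$ modulo $1$, then $X(s_n)\distr u(t,x)$, jointly for any finite number of such sequences. In particular, if $f=0$, $g(y)=\sigma y$ and $\phi>0$, then $\log X(s_n)$ converges in the same sense to the Cole--Hopf solution of the KPZ equation
\[
 \partial_th=\tfrac12\partial_x^2h+\tfrac12(\partial_xh)^2+\sigma\xi,\qquad h(0,\cdot)=\log\phi .
\]
\end{Thm}

\noindent\textbf{Proof.}
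The process $r^{1/2}X$ solves \eqref{SDDE} with $b_n=r^{-1/2}\delta_0$, $f_n=f$ and $g_n=g$, and then $Y=X$. By Lemma \ref{kernel}(a), $k_n\ts K$, the periodic heat kernel.

We check (B), with $m$ the heat flow of $\phi$. By \eqref{root} and Hurwitz's theorem, $P$ has a zero $\lambda_j=2\pi\ii j/(r+1)-(2\pi^2j^2+o(1))/r^3$ for each $j\in\ZZ$. The solution $\ee^{\lambda_js}$ of the linear equation is uniformly close to $\ee^{2\pi\ii js/r}$ on $[-r,0]$. At $s=Tt$, $t\in[0,1]$, it is uniformly close to $\ee^{-2\pi^2j^2t}\ee^{2\pi\ii jw_n(t)}$. Neither $\dot x(s)=-x(s)+x(s-r)$ nor the heat flow increases the supremum norm. So (B) follows by approximating $\phi$ uniformly with trigonometric polynomials, and Theorem \ref{mult} applies.

In the linear case with $\phi>0$, the method of steps shows that $X>0$. The solution $u$ is known to be strictly positive \cite{Mue}, and $\log u$ is by definition the Cole--Hopf solution \cite{BG}. The continuous mapping theorem completes the proof.
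\proofend

\section{Asymptotics of the maximum likelihood estimators}\label{MLE}

Suppose that the feedback in \eqref{SDDE} depends linearly on a parameter $\alpha\in\RR^d$:
\[
 f_n=f_n^0+g_n\sum_{i=1}^d\alpha_ih_n^i,\qquad f_n^0\to f^0,\qquad h_n^i\to h^i .
\]
Assume that the hypotheses of Theorem \ref{main} hold for every $\alpha$. Write $\Delta_n$ for the vector $(\Delta_n(h_n^i))_i$ and $J_n$ for the matrix $(J_n(h_n^i,h_n^j))_{i,j}$, and define $\Delta$ and $J$ from the $h^i$ in the same way.

Under $\alpha$, the log-likelihood ratio of $\alpha+\eta$ is $\eta^\top\Delta_n-\frac12\eta^\top J_n\eta$. So the MLE based on $(X(t))_{t\leq T_n}$ is $\widehat\alpha_n=\alpha+J_n^{-1}\Delta_n$ whenever $J_n$ is invertible. In the limit experiment the MLE is $\widehat\alpha=\alpha+J^{-1}\Delta$. Theorem \ref{main}(i) and the continuous mapping theorem give the following.

\begin{Thm}\label{MLEconv}
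Under these assumptions, if $J$ is almost surely invertible, then $\widehat\alpha_n\distr\widehat\alpha$. In particular, for \eqref{MG} with $\beta\geq0$, observed on $[0,r^3]$,
\[
 \widehat\alpha_n\distr\alpha+\frac{\int_0^1\int_0^1u\,\dd\xi}{\int_0^1\int_0^1u^2\,\dd x\,\dd t},
\]
which is the MLE of $\alpha$ in the stochastic Allen--Cahn equation \eqref{ACeq}.
\end{Thm}

In the particular case, $h_n(Y)=rF(X_r)$ and $h(y)=y_1$. Also $J>0$, because the law of $u$ is absolutely continuous with respect to that of the nonzero Gaussian field $u^\circ$.

Finally we return to \eqref{ex}, with zero initial segment, observed on $[0,T]$ under \eqref{reg}. The MLE of $\vartheta$ satisfies
\[
 \widehat\vartheta-\vartheta=\frac{\int_0^TX(t-r)\,\dd W(t)}{\int_0^TX(t-r)^2\,\dd t}.
\]
If $b_n=c_n\delta_{-r}$ and $\vartheta=1+\alpha c_nT^{-1/2}$, then \eqref{ex} is \eqref{SDDE} with $f_n(y)=\alpha y$ and $g_n=1$. Lemma \ref{kernel}(a) and (b) provide $c_n$ and the profile in each regime. For $\tau=0$ we have $u=0$ and $J=\int_0^1\sqrt{t/\pi}\,\dd t=2/(3\sqrt\pi)$. Theorem \ref{MLEconv} therefore yields the following.

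\begin{Cor}
Let $r\to\infty$, $r/T\to0$ and $T/r^3\to\tau$, and let $\alpha\in\RR$.
\begin{itemize}
\item[\rm(i)] If $\tau=\infty$ and $\vartheta=1+\alpha r/T$, then $(T/r)(\widehat\vartheta-1)$ converges in distribution to the MLE of $\alpha$ in the Ornstein--Uhlenbeck model \eqref{OU}.
\item[\rm(ii)] If $0<\tau<\infty$ and $\vartheta=1+\alpha r/T$, then $(T/r)(\widehat\vartheta-1)$ converges in distribution to the MLE of $\alpha$ in the stochastic heat equation $\partial_tu=\frac\tau2\partial_x^2u+\alpha u+\xi$ on $[0,1]\times\RR/\ZZ$, started at $0$.
\item[\rm(iii)] If $\tau=0$ and $\vartheta=1+\alpha r^{1/4}T^{-3/4}$, then $T^{3/4}r^{-1/4}(\widehat\vartheta-1)\distr\mathcal N\bigl(\alpha,\frac32\sqrt\pi\bigr)$.
\end{itemize}
\end{Cor}

\begin{thebibliography}{99}

\bibitem{ACLP}
\textsc{Abi Jaber, E., Cuchiero, C., Larsson, M.} and \textsc{Pulido, S.} (2021).
A weak solution theory for stochastic Volterra equations of convolution type.
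\textit{Ann.\ Appl.\ Probab.} \textbf{31} 2924--2952.

\bibitem{AKQ}
\textsc{Alberts, T., Khanin, K.} and \textsc{Quastel, J.} (2014).
The intermediate disorder regime for directed polymers in dimension $1+1$.
\textit{Ann.\ Probab.} \textbf{42} 1212--1256.

\bibitem{All}
\textsc{Allaire, G.} (1992).
Homogenization and two-scale convergence.
\textit{SIAM J.\ Math.\ Anal.} \textbf{23} 1482--1518.

\bibitem{AGLM}
\textsc{Arecchi, F. T., Giacomelli, G., Lapucci, A.} and \textsc{Meucci, R.} (1992).
Two-dimensional representation of a delayed dynamical system.
\textit{Phys.\ Rev.\ A} \textbf{45} R4225--R4228.

\bibitem{BP17}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2017).
One-parameter statistical model for linear stochastic differential equation with time delay.
\textit{Statistics} \textbf{51} 510--531.

\bibitem{BP21}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2021).
Nearly unstable family of stochastic processes given by stochastic differential equations with time delay.
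\textit{J.\ Statist.\ Plann.\ Inference} \textbf{211} 1--11. arXiv:1910.07816.

\bibitem{BG}
\textsc{Bertini, L.} and \textsc{Giacomin, G.} (1997).
Stochastic Burgers and KPZ equations from particle systems.
\textit{Comm.\ Math.\ Phys.} \textbf{183} 571--607.

\bibitem{BHP}
\textsc{Bl\"omker, D., Hairer, M.} and \textsc{Pavliotis, G. A.} (2005).
Modulation equations: stochastic bifurcation in large domains.
\textit{Comm.\ Math.\ Phys.} \textbf{258} 479--512.

\bibitem{CW}
\textsc{Chan, N. H.} and \textsc{Wei, C. Z.} (1987).
Asymptotic inference for nearly nonstationary AR(1) processes.
\textit{Ann.\ Statist.} \textbf{15} 1050--1063.

\bibitem{Ger}
\textsc{G\'erard, P.} (1998).
Description du d\'efaut de compacit\'e de l'injection de Sobolev.
\textit{ESAIM Control Optim.\ Calc.\ Var.} \textbf{3} 213--233.

\bibitem{GP}
\textsc{Giacomelli, G.} and \textsc{Politi, A.} (1996).
Relationship between delayed and spatially extended dynamical systems.
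\textit{Phys.\ Rev.\ Lett.} \textbf{76} 2686--2689.

\bibitem{GK}
\textsc{Gushchin, A. A.} and \textsc{K\"uchler, U.} (1999).
Asymptotic inference for a linear stochastic differential equation with time delay.
\textit{Bernoulli} \textbf{5} 1059--1098.

\bibitem{HQ}
\textsc{Hairer, M.} and \textsc{Quastel, J.} (2018).
A class of growth models rescaling to KPZ.
\textit{Forum Math.\ Pi} \textbf{6} e3.

\bibitem{JR}
\textsc{Jaisson, T.} and \textsc{Rosenbaum, M.} (2015).
Limit theorems for nearly unstable Hawkes processes.
\textit{Ann.\ Appl.\ Probab.} \textbf{25} 600--631.

\bibitem{JDK}
\textsc{J\"ungling, T., D'Huys, O.} and \textsc{Kinzel, W.} (2015).
The transition between strong and weak chaos in delay systems: stochastic modeling approach.
\textit{Phys.\ Rev.\ E} \textbf{91} 062918.

\bibitem{KK}
\textsc{Khoshnevisan, D.} and \textsc{Kim, K.} (2015).
Nonlinear noise excitation of intermittent stochastic PDEs and the topology of LCA groups.
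\textit{Ann.\ Probab.} \textbf{43} 1944--1991.

\bibitem{KM}
\textsc{K\"uchler, U.} and \textsc{Mensch, B.} (1992).
Langevin's stochastic differential equation extended by a time-delayed term.
\textit{Stochastics Stochastics Rep.} \textbf{40} 23--42.

\bibitem{LN}
\textsc{Lingala, N.} and \textsc{Namachchivaya, N. S.} (2016).
Perturbations of linear delay differential equations at the verge of instability.
\textit{Phys.\ Rev.\ E} \textbf{93} 062104.

\bibitem{LS}
\textsc{Liptser, R. S.} and \textsc{Shiryaev, A. N.} (2001).
\textit{Statistics of Random Processes I. General Theory}, 2nd ed.
Springer, Berlin.

\bibitem{Mue}
\textsc{Mueller, C.} (1991).
On the support of solutions to the heat equation with noise.
\textit{Stochastics Stochastics Rep.} \textbf{37} 225--245.

\bibitem{OY}
\textsc{O'Connell, N.} and \textsc{Yor, M.} (2001).
Brownian analogues of Burke's theorem.
\textit{Stochastic Process.\ Appl.} \textbf{96} 285--304.

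\bibitem{PL}
\textsc{Paz\'o, D.} and \textsc{L\'opez, J. M.} (2010).
Characteristic Lyapunov vectors in chaotic time-delayed systems.
\textit{Phys.\ Rev.\ E} \textbf{82} 056201.

\bibitem{Phi}
\textsc{Phillips, P. C. B.} (1987).
Towards a unified asymptotic theory for autoregression.
\textit{Biometrika} \textbf{74} 535--547.

\bibitem{RRG}
\textsc{Rei{\ss}, M., Riedle, M.} and \textsc{van Gaans, O.} (2007).
On \'Emery's inequality and a variation-of-constants formula.
\textit{Stoch.\ Anal.\ Appl.} \textbf{25} 353--379.

\bibitem{YG}
\textsc{Yanchuk, S.} and \textsc{Giacomelli, G.} (2017).
Spatio-temporal phenomena in complex systems with time delays.
\textit{J.\ Phys.\ A} \textbf{50} 103001.

\bibitem{YLWM}
\textsc{Yanchuk, S., L\"ucken, L., Wolfrum, M.} and \textsc{Mielke, A.} (2015).
Spectrum and amplitude equations for scalar delay-differential equations with large delay.
\textit{Discrete Contin.\ Dyn.\ Syst.} \textbf{35} 537--553.

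\end{thebibliography}
\end{document}
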